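\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\kl}[2]{D(#1\,\|\,#2)}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\clip}{\operatorname{clip}}

\title{Fast rates against arbitrary policy classes in\\ Linearly Solvable Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online control with a Kullback--Leibler control cost, along one trajectory that is never reset, in competition with $N$ arbitrary policies. The state space may be infinite, and both the costs and the dynamics may change adversarially. We assume only that costs and log-likelihood ratios are at most $B$ and that each policy, run on its own, mixes in $\tau$ steps. Without the control cost, the regret after $T$ rounds is at least of order $\sqrt T$. We determine the minimax regret with the control cost in two feedback models. With full information it is $e^{\Theta(B\tau)}\log N$ for all large $T$. Thus KL control enjoys the constant regret of mixable losses, although its average cost is not exp-concave. If the learner knows nothing about the dynamics and sees only the costs it incurs, the minimax regret is $\Theta(\log N\cdot\log^2(T/\log N))$ for fixed $B$ and $\tau\ge2$. Neither result needs realizability, coverage, or any structure in the policy class.
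\end{abstract}

\section{Introduction}
This paper concerns a learner who steers a Markov process and pays two costs: one chosen by an adversary, and the relative entropy between the transitions it selects and some passive dynamics. Such processes are the \emph{linearly solvable MDPs} (LMDPs) of \citet{Tod06}. The same objective underlies KL-regularized reinforcement learning. In ordinary online MDPs, the regret after $T$ rounds is of order $\sqrt T$ \citep{EKM09}. This rate is very robust: \citet{ABS13} obtain $O(\sqrt{T\log N})$ against any $N$ policies even when the transitions are adversarial, given full information and uniform mixing.

For LMDPs, \citet{GRW14} proved a bound of order $T^{3/4+\epsilon}$, and \citet{NG17} showed that following the leader attains $O(\log^2T)$. Their argument uses the smooth dependence of the exact optimal policy on the costs. It needs a finite state space, fixed and known dynamics, and fully observed costs. They asked whether the average cost is exp-concave and, more broadly, what it is about LMDPs that makes them easy to learn online. The question matters because exp-concave losses, and more generally mixable ones, allow regret $O(\log N)$ against \emph{any} $N$ experts \citep{Vov98,CBL06}. An analogue for control would give fast rates in problems far too large to solve, where one only has some candidate controllers.

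Later fast rates rest on other structural assumptions. \citet{Zha25} prove logarithmic regret for episodic KL-regularized MDPs in a fixed stochastic environment, assuming realizability, Bellman completeness and bounded eluder dimension. \citet{Ji26} give near-optimal bounds for KL-regularized multi-armed bandits. \citet{Hon26} allow misspecification, at the price of a term linear in $T$. Closest in spirit is the work of \citet{Xu26} on online control, which obtains horizon-independent aggregation bounds for curved costs by tracking the counterfactual trajectories of the policies. We know of no earlier polylogarithmic bound against an arbitrary policy class in KL control without resets.

We prove such bounds and show that they are tight in $N$ and $T$. The average cost is not exp-concave, yet with full information the regret against any $N$ mixing policies is $O(\log N)$, uniformly in $T$. Almost the same guarantee holds when the dynamics are unknown, change arbitrarily in every round, and only the incurred costs are observed. The minimax regret is then of order $\log N\cdot\log^2(T/\log N)$. For comparison, merely evaluating one policy from the trajectory of another in a partially observed mixing process is possible only at a slower-than-parametric rate \citep{HW23}.

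The mechanism is that relative entropy rewards the learner for switching policies at unpredictable times. Switching at rate $r$ costs order $r$ per round in transients, but it saves order $r\log(1/r)$ in control cost. For a small constant $r$, the surplus pays for all of the learning. Strong convexity of the control cost would not be enough: with the $\chi^2$-divergence in place of relative entropy, the regret is again $\Omega(\sqrt T)$.

Section~\ref{sec:bck} recalls LMDPs and Section~\ref{sec:online} defines the learning problem. Section~\ref{sec:alg} gives the algorithm and the theorems, Section~\ref{sec:analysis} proves the upper bounds, and Section~\ref{sec:disc} discusses them. The lower bounds are proved in Appendix~\ref{app:lower}.

\paragraph{Notation.} State and action sets are countable, and their sizes never enter our bounds. We write $pf=\sum_xp(x)f(x)$ and $\spn f=\sup f-\inf f$, and we multiply kernels as matrices. Relative entropy is $\kl pq$, and $h(p,q)=\|\sqrt p-\sqrt q\|_2\le\sqrt2$ is the Hellinger distance. Recall that $h^2\le D$, that $h$ dominates total variation, and that $h$ does not increase under a kernel. With $h=h(p,q)$, the Cauchy--Schwarz and triangle inequalities give
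\begin{equation}\label{eq:hel}
\begin{gathered}
|(p-q)f|\le\min\{1,h\}\spn f,\qquad |(p-q)f|\le h\bigl(\sqrt{pf^2}+\sqrt{qf^2}\bigr),\\
\sqrt{pf^2}\le\sqrt{qf^2}+h\|f\|_\infty .
\end{gathered}
\end{equation}
Operations on vectors indexed by policies are coordinatewise.

\section{Background on linearly solvable MDPs}\label{sec:bck}
An LMDP consists of a state space $\X$, a kernel $P$ called the passive dynamics, and a cost $c(x,y)$ for each transition. In state $x$ the controller picks the distribution $q$ of the next state and suffers the loss
\[
\ell(x,q)=\sum_yq(y)c(x,y)+\kl{q}{P(\cdot|x)}.
\]

\subsection{The average cost is not exp-concave}\label{sec:notexp}
\citet{NG17} express the average loss of a stationary policy through its stationary distribution $\pi$ on pairs of consecutive states:
\[
f(\pi;c)=\sum_{x,y}\pi(x,y)\Bigl(c(x,y)+\log\frac{\pi(x,y)}{P(y|x)\sum_{y'}\pi(x,y')}\Bigr).
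\]
This function is convex in $\pi$, but it has flat directions. Take $\X=\{0,1\}$, uniform $P$ and $c(x,y)=x$. Let $\pi_s$ put mass $s$ on $(1,1)$ and $1-s$ on $(0,0)$. Then $f(\pi_s;c)=s+\log2$, so $e^{-\eta f}$ is not concave for any $\eta>0$. By continuity, removing the boundary of the domain does not help.

The endpoints of this segment come from the policies ``go to $0$'' and ``go to $1$'', which mix in one step. So averaging the stationary distributions of two rapidly mixing policies may yield no curvature at all. Averaging the laws of whole trajectories saves at most $\log 2$ over the entire run. We will need another way of combining policies.

\subsection{MDPs with actions}\label{sec:actions}
A \emph{KL-regularized MDP} has a kernel $K(s'|s,a)$, a cost $c(s,a,s')$ and a reference policy $p(a|s)$. Choosing the action distribution $q$ in state $s$ costs an additional $\kl q{p(\cdot|s)}$. LMDPs are the case where the action is the next state.

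Conversely, let $x$ consist of the previous action and the current state $s$. Identify an action distribution $q$ with the distribution $q(a)K(s'|s,a)$ of the next pair, and let $P$ correspond to $p$. This gives an LMDP with the same losses in which only some moves are available. The identification preserves mixtures, likelihood ratios, relative entropies and Hellinger distances. An algorithm that uses only these can be run without knowing $K$.

\section{Online learning against a class of policies}\label{sec:online}
Before play begins, the environment fixes the law of $X_1$, kernels $P_t$ and costs $c_t$ for $t=1,\dots,T$. These define losses $\ell_t$ as above. It also fixes $N\ge2$ policies, which we call \emph{experts}. Expert $i$ is an arbitrary sequence of kernels $Q^i_1,\dots,Q^i_T$. Round $t$ proceeds as follows:
\begin{enumerate}
\item The learner observes $X_t$ and chooses a distribution $Q_t$ on $\X$.
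\item The state $X_{t+1}\sim Q_t$ is drawn, and the learner is charged $\ell_t(X_t,Q_t)$.
\item The learner receives feedback.
\end{enumerate}
Put $\ell^i_t(x)=\ell_t(x,Q^i_t(\cdot|x))$, and let $X^i_t$ be the trajectory of expert $i$ run on its own from the same initial law. The regret is
\[
R_T=\max_iR^i_T,\qquad R_T^i=\E\sum_{t=1}^T\ell_t(X_t,Q_t)-\E\sum_{t=1}^T\ell^i_t(X^i_t).
\]

We consider two kinds of feedback. With \emph{full information}, the learner is shown $P_t$ and all $Q^i_t$ at the start of round $t$, and the function $c_t$ at its end. With \emph{trajectory feedback}, the problem is a KL-regularized MDP with kernels $K_t$, viewed as an LMDP as in Section~\ref{sec:actions}. The learner sees the current state and the action distributions of the reference policy and the experts in that state. It chooses an action distribution and then sees the action, the next state and the cost of that one transition. The functions $K_t$ and $c_t$ are never revealed. An LMDP with bandit feedback on its costs is a special case.

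\section{Algorithm and main results}\label{sec:alg}
Algorithm~\ref{alg:main} keeps two distributions over the experts. The vector $w_t$ is an exponential-weights record of their performance. The vector $u_t$ is used to act. One can think of $u_t$ as the posterior distribution of a hidden expert who generates the trajectory and is replaced with probability $r$ in each round. Its update is a variant of the fixed-share rule of \citet{HW98}, applied to the learner's own random moves and arranged so that $\E u_t=\E w_t$. The learner is charged the relative entropy of the averaged kernel, which is less than the average relative entropy.

\begin{algorithm}[h]
\textbf{Input:} sharing rate $r$, learning rate $\eta$.\\
\textbf{Initialization:} $w_1=u_1=(1/N,\dots,1/N)$.\\
\textbf{For $t=1,\dots,T$:}
\begin{enumerate}
\item Play $Q_t=\sum_iu_t(i)Q^i_t(\cdot|X_t)$ and set $\rho^i_t=Q^i_t(X_{t+1}|X_t)/Q_t(X_{t+1})$.
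\item Compute scores $g^i_t$ from the feedback, by \eqref{eq:gfull} or by \eqref{eq:gbandit}.
\item Set $w_{t+1}(i)\propto w_t(i)\exp(\eta g^i_t)$.
\item Set $u_{t+1}=w_{t+1}+(1-r)(u_t\rho_t-w_t)$.
\end{enumerate}
\caption{Exponential weights with a forgetful posterior}\label{alg:main}
\end{algorithm}

We make two assumptions. The Dobrushin coefficient of a kernel is the supremum of the total variation distances between its rows.

\begin{assumption}\label{ass:bdd}
There is $B\ge1$ such that $0\le c_t\le B$ and $Q^i_t\le e^BP_t$ for all $i$ and $t$.
\end{assumption}
\begin{assumption}\label{ass:mix}
There is an integer $\tau\ge1$ such that every product $Q^i_tQ^i_{t+1}\cdots Q^i_{t+\tau-1}$ has Dobrushin coefficient at most $1/2$.
\end{assumption}

The ratio bound holds for every feasible policy once $e^{-B}$ is at most the smallest positive passive probability, a quantity that also enters the bound of \citet{NG17}. With a uniform reference policy, it suffices that $e^B$ be at least the number of actions. Assumption~\ref{ass:mix} concerns each expert separately. It is not imposed on the passive dynamics or on policies that combine several experts. Below, $C$ is an absolute constant and the learner knows $B$, $\tau$ and $T$.

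\begin{theorem}\label{thm:full}
Under Assumptions~\ref{ass:bdd} and~\ref{ass:mix}, with full information, there is a learner with
\[
R_T\le e^{CB\tau}\log N .
\]
Conversely, if $B\tau\ge C$ and $T\ge e^{2B\tau}\log N$, every learner has $R_T\ge e^{B\tau/4}\log N$ on some instance satisfying the assumptions.
\end{theorem}

\begin{theorem}\label{thm:bandit}
Under Assumptions~\ref{ass:bdd} and~\ref{ass:mix}, with trajectory feedback, there is a learner with
\[
R_T\le e^{CB^2\tau^4}\,\log N\cdot\log^2\Bigl(2+\frac T{\log N}\Bigr).
\]
Conversely, if $T\ge2^{16}\log N$, every learner has $R_T\ge C^{-1}\log N\cdot\log^2(T/\log N)$ on some instance with eight states, two actions, $B=1$ and $\tau=2$.
\end{theorem}

Both upper bounds are attained by Algorithm~\ref{alg:main}. For the first we run it on blocks of $\tau$ rounds. For the second we first raise the smallest probabilities of each expert.

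\section{Analysis}\label{sec:analysis}
We begin with three tools, proved in Appendix~\ref{app:tech}. Throughout this section, $Q_t$ is a function of $X_1,\dots,X_t$ once the environment is fixed, and $\E_t$ conditions on these states. Where a distribution is required, $Q^i_t$ stands for $Q^i_t(\cdot|X_t)$, and likewise for $P_t$. Set
\[
h^i_t=h(Q^i_t,Q_t),\qquad\alpha=2^{-1/\tau},\qquad\beta_j=8B\alpha^j .
\]
We use repeatedly that $1-\alpha^x\ge x/(2\tau)$ for $x\in[0,1]$. In particular $\sum_{j\ge0}\beta_j\le16B\tau$.

For $k\le n$, let $F^i_{k,n}=Q^i_k\cdots Q^i_{n-1}\ell^i_n$ be the expected loss of expert $i$ in round $n$, as a function of its state in round $k$. We have $0\le\ell^i_n\le2B$, and any $j$ consecutive kernels of an expert have a product with Dobrushin coefficient at most $2\alpha^j$. Hence $\spn F^i_{k+1,n}\le\beta_{n-k}$. Define
\[
\psi^i_{n,n}=\ell_n(X_n,Q_n)-\ell^i_n(X_n),\qquad\psi^i_{k,n}=(Q_k-Q^i_k)F^i_{k+1,n}\quad(k<n).
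\]
This is the effect on round $n$ of departing from expert $i$ in round $k$. The first tool is a form of the performance difference lemma \citep{KL02}.

\begin{lemma}\label{lem:pdl}
We have $R^i_T=\sum_{k\le n\le T}\E\psi^i_{k,n}$. If $Q_t\le e^BP_t$ for all $t$, then $|\psi^i_{k,n}|\le\beta_{n-k}h^i_k$.
\end{lemma}

The second says that evaluating a departure with the wrong expert's $F$ causes only a second-order error.

\begin{lemma}\label{lem:second}
Fix $k<n$ and let $j=n-k$. Given $X_1,\dots,X_k$, let $\Delta_i$ be the Hellinger distance between the laws of $(X_{k+1},\dots,X_{n+1})$ under the learner and under expert $i$. For all $i,i'$,
\[
\bigl|(Q_k-Q^i_k)(F^i_{k+1,n}-F^{i'}_{k+1,n})\bigr|\le96Bj\alpha^{j/2}\,\Delta_i(\Delta_i+\Delta_{i'}).
\]
\end{lemma}

The third collects standard facts about exponential weights. For $f\in\mathbb R^N$, write $\|f\|_t^2=\ip{w_t}{f^2}$.

\begin{lemma}\label{lem:ew}
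Suppose $|g^i_t|\le\Gamma$ for all $i,t$, and $\eta\Gamma\le r/4\le1/4$. Then $e^{-2\eta\Gamma}\le w_{t+1}/w_t\le e^{2\eta\Gamma}$, and so $w_{t+1}\ge(1-r/2)w_t$. Moreover, for all $i$ and $f$,
\begin{gather}
\sum_ng^i_n\le\frac{\log N}\eta+\sum_n\ip{w_n}{g_n}+\eta\sum_n\|g_n\|_n^2,\label{eq:ew}\\
|\ip{w_{t+1}-w_t}f|\le2\eta\|g_t\|_t\|f\|_t .\label{eq:drift}
\end{gather}
\end{lemma}

We measure the disagreement among the experts by
\[
\sigma_t=\|h_t\|_t,\qquad\cH=\sum_{t=1}^T\E\sigma_t^2 .
\]
We first show that the forgetful posterior beats the weighted average of the experts by a multiple of $\cH$. We then show that the cost of learning the weights is at most $(\log N)/\eta$ plus a smaller multiple of $\cH$, up to a truncation error.

\subsection{The gain from forgetting}
The next lemma takes the place of exp-concavity. It does not depend on how the weights are chosen.

\begin{lemma}\label{lem:key}
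There is $r=e^{-O(B\tau^2)}$, with $r\le1/(8\tau)$, for which the following holds. Let $w_t$ be positive probability vectors, each determined by $X_1,\dots,X_t$, with $w_{t+1}\ge(1-r/2)w_t$. Let $u_1=w_1$, and define $Q_t$ and $u_t$ by steps 1 and 4 of Algorithm~\ref{alg:main}. Then each $u_t$ is a probability vector, and
\[
\sum_{k\le n\le T}\E\ip{w_k}{\psi_{k,n}}\le-\frac r4\,\cH .
\]
\end{lemma}

\begin{proof}
Let $v_t=(w_{t+1}-(1-r)w_t)/r$. This is a probability vector with $v_t\ge w_t/2$, and hence $v_t\ge w_{t+1}/2$. The vector $u_t\rho_t$ sums to one, and
\begin{equation}\label{eq:u}
u_{t+1}=(1-r)u_t\rho_t+rv_t .
\end{equation}
So every $u_t$ is a probability vector, and $u_t\ge rw_t/2$. Define
\[
I_t=\sum_iu_t(i)\kl{Q^i_t}{Q_t},\qquad\cI=\sum_{t=1}^T\E I_t,\qquad J_t=\kl{w_t}{u_t}.
\]
Since $I_t\ge\ip{u_t}{h_t^2}\ge r\sigma_t^2/2$, it suffices to bound the sum in the lemma by $-\cI/2$.

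\emph{Step 1: an identity.} Expanding the relative entropies gives $\ip{u_n}{\ell_n(X_n)}=\ell_n(X_n,Q_n)+I_n$, where $\ell_n(X_n)$ is the vector of the experts' losses. Fix $n$ and put $m_k=\E\ip{u_k-w_k}{F_{k,n}(X_k)}$. Then $\E\ip{w_n}{\psi_{n,n}}=-\E I_n+m_n$. For $k<n$,
\[
\E_k[\rho_kF_{k+1,n}(X_{k+1})]=F_{k,n}(X_k),\qquad\E_kF_{k+1,n}(X_{k+1})=F_{k,n}(X_k)+\psi_{k,n}.
\]
Step 4 of the algorithm therefore gives $m_{k+1}=(1-r)(m_k-\E\ip{w_k}{\psi_{k,n}})$. Solving this recursion from $m_1=0$ and summing over $n$,
\begin{equation}\label{eq:identity}
\sum_{k\le n}\E\ip{w_k}{\psi_{k,n}}=-\cI+\sum_{k<n}\bigl(1-(1-r)^{n-k}\bigr)\E\ip{w_k}{\psi_{k,n}} .
\end{equation}
Here $\cI$ is the saving in control cost, and the last sum is the cost of switching.

\emph{Step 2: the saving is large when the posterior is far from the weights.} We show that
\begin{equation}\label{eq:J}
r\sum_{t=1}^T\E J_t\le2\cI .
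\end{equation}
Let $y=u_{t+1}/w_{t+1}$. The inequality $a\log(a/b)\ge a\log y+a-by$ gives
\[
\kl{u_t\rho_t}{w_t}\ge\ip{u_t\rho_t}{\log y}+1-\ip{w_t}y .
\]
Multiply by $1-r$, and substitute $(1-r)u_t\rho_t=u_{t+1}-rv_t$ and $(1-r)w_t=w_{t+1}-rv_t$. This yields
\[
(1-r)\kl{u_t\rho_t}{w_t}\ge\kl{u_{t+1}}{w_{t+1}}+r\ip{v_t}{y-1-\log y}.
\]
The last term is at least $rJ_{t+1}/2$, because $y-1-\log y\ge0$, $v_t\ge w_{t+1}/2$ and $\ip{w_{t+1}}{y-1-\log y}=J_{t+1}$. On the other hand, $\E_t\kl{u_t\rho_t}{w_t}=\kl{u_t}{w_t}+I_t$. Dropping the factor $1-r$ and telescoping from $u_1=w_1$ proves \eqref{eq:J}.

\emph{Step 3: the cost of switching.} Fix $k<n$ and let $j=n-k$. We omit time indices from $w_k$, $u_k$, $Q_k$, $Q_k^i$, $h_k^i$ and $F^i_{k+1,n}$. Put $\bar F=\sum_iu(i)F^i$. Since $\sum_iu(i)(Q-Q^i)=0$,
\begin{equation}\label{eq:split}
\ip w{\psi_{k,n}}=\sum_iw(i)(Q-Q^i)(F^i-\bar F)+\sum_i\bigl(w(i)-u(i)\bigr)(Q-Q^i)\bar F .
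\end{equation}
Let $M=1024B\tau^2$ and $S=\{i:w(i)\le e^{M+1}u(i)\}$. Outside $S$, the ratio $y=u/w$ satisfies $y-1-\log y\ge M$, so $w(S^c)\le J_k/M$. The experts outside $S$ therefore contribute at most $3\beta_jJ_k/M$ to the two sums together.

On $S$ we have
\[
|w-u|\,h\le\frac{(\sqrt w-\sqrt u)^2}M+\frac M4(\sqrt w+\sqrt u)^2h^2\le\frac{(\sqrt w-\sqrt u)^2}M+Me^{M+1}uh^2 .
\]
So $S$ contributes at most $\beta_j(J_k/M+Me^{M+1}I_k)$ to the second sum in \eqref{eq:split}.

By Lemma~\ref{lem:second}, its contribution to the first sum is at most
\[
96Bj\alpha^{j/2}e^{M+1}\sum_{i,i'}u(i)u(i')\Delta_i(\Delta_i+\Delta_{i'})\le192Bj\alpha^{j/2}e^{M+1}\sum_iu(i)\Delta_i^2 .
\]
By \eqref{eq:u}, $u_t\ge(1-r)^{t-k}u_k\rho_k\cdots\rho_{t-1}$. Using $h^2\le D$ and the chain rule for relative entropy,
\[
\sum_iu_k(i)\Delta_i^2\le\sum_{t=k}^n\E_k\sum_iu_k(i)\rho^i_k\cdots\rho^i_{t-1}\kl{Q^i_t}{Q_t}\le(1-r)^{-j}\sum_{t=k}^n\E_kI_t .
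\]
As $r\le1/(8\tau)$, we have $(1-r)^{-j}\le\alpha^{-j/4}$. Adding the three contributions,
\[
\E\ip{w_k}{\psi_{k,n}}\le\frac{4\beta_j}M\E J_k+200BMe^{M+1}j\alpha^{j/4}\sum_{t=k}^n\E I_t .
\]

Now use $0\le1-(1-r)^j\le rj$, the bound $\sum_jj\beta_j\le32B\tau^2$, and \eqref{eq:J}. The last sum in \eqref{eq:identity} is at most
\[
\frac{256B\tau^2}M\,\cI+200\,rBMe^{M+1}\Bigl(\sum_{j\ge1}j^2(j+1)\alpha^{j/4}\Bigr)\cI .
\]
The first term equals $\cI/4$. The series is $O(\tau^4)$, so the second term is at most $\cI/4$ for a suitable $r=e^{-O(B\tau^2)}$.
\end{proof}

From now on, $r$ is the rate given by Lemma~\ref{lem:key}.

\subsection{Regret with full information}
At the end of round $n$ the learner can compute
\begin{equation}\label{eq:gfull}
g^i_n=\sum_{k=1}^n\psi^i_{k,n}.
\end{equation}
By Lemma~\ref{lem:pdl}, $R^i_T=\sum_n\E g^i_n$ and $|g^i_n|\le\Gamma=24B\tau$. Take $\eta=r/(2^{16}B^2\tau^3)$. Then Lemma~\ref{lem:ew} applies and $e^{\eta\Gamma}\le\alpha^{-1/2}$. Hence
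\[
\|\psi_{k,n}\|_t\le8B\alpha^{(n-k)/2}\sigma_k\qquad(k\le t\le n).
\]
Since $\sum_j\alpha^{j/2}\le4\tau$, Young's convolution inequality gives $\sum_n\|g_n\|_n^2\le(32B\tau)^2\sum_k\sigma_k^2$. Next apply \eqref{eq:drift}, and then Cauchy--Schwarz over $k$ for each value of $n-k$ and $t-k$. As $\sum_jj\alpha^{j/2}\le16\tau^2$, we get
\[
\sum_{k\le n}\ip{w_n-w_k}{\psi_{k,n}}\le16\eta B\sum_{k\le t<n}\alpha^{(n-k)/2}\|g_t\|_t\,\sigma_k\le2^{13}\eta B^2\tau^3\sum_k\sigma_k^2 .
\]
Combining these bounds with \eqref{eq:ew} and Lemma~\ref{lem:key},
\begin{equation}\label{eq:unblocked}
R^i_T\le\frac{\log N}\eta+\Bigl(2^{14}\eta B^2\tau^3-\frac r4\Bigr)\cH=\frac{\log N}\eta=e^{O(B\tau^2)}\log N .
\end{equation}

To improve the exponent, treat $\tau$ consecutive rounds as one round of a new LMDP. Its state is the list of states entered during the last block, initially $(X_1,\dots,X_1)$. Its passive dynamics and experts are the corresponding laws of the next list, and its cost is the total cost of the block. It satisfies our assumptions with $(B\tau,2)$ in place of $(B,\tau)$.

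A mixture of the experts' laws for a block can be sampled one transition at a time by Bayes' rule, without knowing later kernels. By the chain rule, the expected loss is the same in both descriptions. In the fewer than $\tau$ leftover rounds the learner follows any expert and loses at most $2B\tau$. Applying \eqref{eq:unblocked} to the new LMDP proves the upper bound of Theorem~\ref{thm:full}.

\subsection{Regret with trajectory feedback}
The quantities $\psi_{k,n}$ must now be estimated. We first show that a constant amount of exploration is free.

\begin{lemma}\label{lem:floor}
Let $\kappa=e^{-16B\tau}/4$. Each expert can be replaced by one that satisfies $\kappa P_t\le Q^i_t\le e^BP_t$, satisfies Assumption~\ref{ass:mix} with $2\tau$, and has no larger expected total loss. The new action distribution is a function of the old one and of the reference distribution.
\end{lemma}

We make this replacement and let $\tau$ denote the doubled value, with $\alpha$, $\beta_j$ and $r$ changed accordingly. All ratios now satisfy $\rho^i_t\le G$, where $G=e^B/\kappa=e^{O(B\tau)}$.

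Fix an expert and omit its index from $\rho$, $h$, $\psi$ and the quantities defined next. Let
\[
\widehat\ell_n=c_n(X_n,X_{n+1})+\kl{Q^i_n}{P_n}\in[0,2B],\qquad\Lambda_{k,n}=\rho_{k+1}\cdots\rho_n,
\]
with $\Lambda_{n,n}=1$, and let $D_n=\kl{Q_n}{P_n}-\kl{Q^i_n}{P_n}$. A change of measure gives
\begin{equation}\label{eq:is}
\psi_{k,n}=\E_k\bigl[(1-\rho_k)\Lambda_{k,n}\widehat\ell_n\bigr]+\mathbf 1\{k=n\}D_n .
\end{equation}
The variance of the bracket can grow exponentially with $n-k$. Discounting or truncating long lags is a familiar remedy \citep{BB01,HW23,JPX25}, and \citet{FLPZ22} estimate differences between policies with a second-order bias. We need a second-order bias whose coefficient is well below $r$. We obtain it by clipping both factors, the first more tightly as the lag grows.

Write $\clip_b$ for projection onto $[-b,b]$. Set
\[
\varepsilon=\frac r{32},\qquad b_j=\frac{256BG\tau^2}\varepsilon\,\alpha^{j/2},\qquad L=\Bigl\lceil\tau\log_2\Bigl(2+\frac T{\log N}\Bigr)\Bigr\rceil,\qquad n_-=\max\{1,n-L\}.
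\]
For a level $\bar\Lambda$ specified in Lemma~\ref{lem:est}, define
\begin{align}
\zeta_{k,n}&=\clip_{b_{n-k}}(1-\rho_k)-\E_k\clip_{b_{n-k}}(1-\rho_k),\notag\\
\widehat\psi_{k,n}&=\zeta_{k,n}\min\{\Lambda_{k,n},\bar\Lambda\}\,\widehat\ell_n+\mathbf 1\{k=n\}D_n,\notag\\
g_n&=\sum_{k=n_-}^n\widehat\psi_{k,n}+\varepsilon h_n^2 .\label{eq:gbandit}
\end{align}
By Section~\ref{sec:actions}, all of these can be computed from trajectory feedback. The bonus $\varepsilon h_n^2$ offsets the bias against the best expert.

\begin{lemma}\label{lem:est}
There are $\bar\Lambda$, $\Gamma=e^{O(B^2\tau^4)}$ and $\gamma_j\ge0$, depending only on $B$ and $\tau$, such that $\sum_{j\ge0}(j+1)\gamma_j\le\varepsilon$ and, for every expert and all $n_-\le k\le n$,
\[
|\psi_{k,n}-\E_k\widehat\psi_{k,n}|\le\gamma_{n-k}\sum_{t=k}^n\E_kh_t^2,\qquad|g_n|\le\Gamma,\qquad\E_{n_-}g_n^2\le\Gamma\sum_{t=n_-}^n\E_{n_-}h_t^2 .
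\]
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:tech}. We may assume $\Gamma\ge(16B\tau)^2$. Take $\eta=r/(500\Gamma L^2)$. By Lemma~\ref{lem:ew}, weights at times at most $L$ apart differ by a factor of at most $2$. Conditioning at time $n_-$ in Lemma~\ref{lem:est} therefore gives
\begin{equation}\label{eq:G}
\cG:=\sum_n\E\|g_n\|_n^2\le2\sum_n\E\ip{w_{n_-}}{g_n^2}\le4\Gamma(L+1)\cH\le8\Gamma L\,\cH .
\end{equation}

The lags that we do not estimate have total effect
\begin{equation}\label{eq:tail}
\sum_{n-k>L}\max_i|\psi^i_{k,n}|\le T\sum_{j>L}\beta_j\le16B\tau\log N .
\end{equation}
For each expert, the total bias over the other lags is at most $\varepsilon\sum_t\E(h^i_t)^2$, which is its expected total bonus. By Lemma~\ref{lem:pdl} and \eqref{eq:ew},
\begin{equation}\label{eq:start}
R^i_T\le\sum_n\E g^i_n+16B\tau\log N\le\frac{\log N}\eta+\sum_n\E\ip{w_n}{g_n}+\eta\cG+16B\tau\log N .
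\end{equation}

To bound the middle sum, we replace $w_n$ by $w_{n_-}$, then $\widehat\psi$ by $\psi$, and finally $w_{n_-}$ by $w_k$. By \eqref{eq:drift} and Cauchy--Schwarz, the first replacement costs
\[
\sum_n\E\ip{w_n-w_{n_-}}{g_n}\le4\eta\sum_n\sum_{t=n_-}^{n-1}\E\bigl[\|g_t\|_t\|g_n\|_n\bigr]\le4\eta L\,\cG .
\]
Since $w_{n_-}$ is known at every time $k\ge n_-$, Lemma~\ref{lem:est} applies to the second. The bias and the bonus each contribute at most $2\varepsilon\cH$, so
\[
\sum_n\E\ip{w_{n_-}}{g_n}\le\sum_n\sum_{k=n_-}^n\E\ip{w_{n_-}}{\psi_{k,n}}+4\varepsilon\cH .
\]
By \eqref{eq:drift} and Lemma~\ref{lem:pdl}, the third costs
\[
\sum_n\sum_{k=n_-}^n\E\ip{w_{n_-}-w_k}{\psi_{k,n}}\le4\eta\sum_n\sum_{n_-\le t<k\le n}\beta_{n-k}\E\bigl[\|g_t\|_t\sigma_k\bigr]\le64\eta LB\tau\sqrt{\cG\cH}.
\]
What remains is $\sum_n\sum_{k=n_-}^n\E\ip{w_k}{\psi_{k,n}}$. By Lemma~\ref{lem:key} and \eqref{eq:tail}, it is at most $-r\cH/4+16B\tau\log N$. Substituting everything into \eqref{eq:start} and using \eqref{eq:G},
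\[
R^i_T\le\frac{\log N}\eta+32B\tau\log N+\Bigl(52\eta\Gamma L^2+\frac r8-\frac r4\Bigr)\cH\le\Bigl(\frac{500\Gamma L^2}r+32B\tau\Bigr)\log N .
\]
This is the upper bound of Theorem~\ref{thm:bandit}.

\section{Discussion}\label{sec:disc}
The proofs identify a property of LMDPs that is responsible for fast rates: relative entropy has infinite slope at the boundary of the simplex. This is why \eqref{eq:J} can pay for an arbitrarily large switching cost, and why exploration is free in Lemma~\ref{lem:floor}.

To see that curvature alone is not enough, replace $D$ by the $\chi^2$-divergence. Let $\X=\{\pm1\}$ with uniform $P$, and let the two experts jump to $+1$ and to $-1$. Put $c_t(x,y)=4\cdot\mathbf 1\{x\ne y\}+(1+x\xi_t)/2$, with independent random signs $\xi_t$. A move that changes state with probability $s$ has control cost $(1-2s)^2$, and $(1-2s)^2+4s\ge1$. So every learner pays at least $3T/2$ on average. The better expert pays at most $3T/2-\sqrt T/4+5$ on average.

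The theorems extend to infinite classes by covering. By Lemma~\ref{lem:pdl}, two policies that satisfy our assumptions and are everywhere within Hellinger distance $1/T$ differ in total loss by at most $16B\tau$. Consider a class of such policies that is Lipschitz, in this distance, in a bounded $d$-dimensional parameter. It can be learned with regret $O(d\log T)$ under full information and $O(d\log^3T)$ under trajectory feedback. No convexity in the parameter is needed.

Some limitations remain. Covering introduces the dimension, so we do not recover the bound of \citet{NG17} against all stationary policies, which has no explicit dependence on the number of states. The running time grows linearly with $N$. The constants are exponential in $B\tau$ of necessity, but the exponent $B^2\tau^4$ in Theorem~\ref{thm:bandit} is probably not optimal. Finally, the $\log^2T$ lower bound uses unknown dynamics that change over time. We do not know the exact rate for bandit feedback with known dynamics.

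\appendix

\section{The lower bounds}\label{app:lower}
Both constructions have $m=\lfloor\log_2N\rfloor$ independent phases, where $\frac12\log N\le m\le2\log N$. Each phase offers two policies. The experts are the $2^m$ ways of choosing one policy per phase, repeated if necessary to make $N$. In any rounds after the last phase, costs are zero, the process jumps to a fixed state, and the experts follow the passive dynamics. We draw the environment at random before play and bound the average regret. Some fixed environment then attains the bound. Notation in this appendix is local.

\subsection{The lower bound of Theorem~\ref{thm:full}}
Let $k=\lceil\tau/2\rceil$ and $p=e^{-B}$. Phases have length $n=\lceil p^{-2k}/256\rceil$. If $B\tau$ is large, then $n\ge\tau$ and $mn\le e^{2B\tau}\log N\le T$.

The states are pairs $(z,j)$ with a side $z\in\{\pm1\}$ and $0\le j<k$. From $(z,j)$, the passive dynamics falls back to $(z,0)$ with probability $1-p$ and \emph{advances} with probability $p$. Advancing leads to $(z,j+1)$ if $j<k-1$, and to $(-z,0)$ if $j=k-1$.

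The policy with home $z$ always advances on side $-z$. On side $z$ it follows the passive dynamics, except that it always falls back from $(z,k-1)$. Its likelihood ratios are at most $e^B$. From any state, after $k$ steps it is on side $z$, and it is at $(z,0)$ with probability at least $1/2$. Any $\tau$ consecutive rounds include $k$ consecutive rounds of one phase, or a round after the last phase. So Assumption~\ref{ass:mix} holds.

The cost of being on side $z$ in round $t$ is $(1+z\xi_t)/2$, with independent random signs $\xi_t$. As $X_t$ is independent of $\xi_t$, the learner pays at least $n/2$ per phase on average.

Now consider the policy with home $z$. In each of the first $k$ rounds of a phase, it pays at most $B+1$ more than the cost of side $z$. After that it is on side $z$, and it pays a control cost only at $(z,k-1)$. That cost is $-\log(1-p)\le2p$, and the probability of being there is at most $p^{k-1}$. Since $\E|\sum_{t\le n}\xi_t|\ge\sqrt n/2$, the average regret in a phase against the better home is at least
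\[
\frac{\sqrt n}4-2np^k-2Bk\ge\frac{e^{Bk}}{128}-1-2Bk .
\]
For large $B\tau$ this exceeds $2e^{B\tau/4}$. Summing over the phases completes the proof.\qed

\subsection{The lower bound of Theorem~\ref{thm:bandit}}
The actions will have a weak, delayed effect on the costs, hidden under slowly varying noise. Let
\[
L=\lfloor\log_{32}(T/m)\rfloor\ge3,\qquad p=\frac{4^{-L}}L,\qquad n=\Bigl\lfloor\frac1{1000p^2L}\Bigr\rfloor\ge\frac1{2000p^2L}.
\]
A phase consists of $n$ blocks of $2L$ rounds. The phases fit, because $2Ln\le32^L$. The actions are $\pm1$ and the reference policy is uniform. For each phase we draw a uniform sign $\theta$. For each block we independently draw $z\in[-1,1]$ from the density $\phi(z)=\cos^2(\pi z/2)$. This density has mean zero, vanishes at $\pm1$, and satisfies $\int(\phi')^2/\phi=\pi^2$.

\paragraph{Dynamics.} The state consists of the last output, in $\{\pm1\}$, and a token in $\{\text{blank},+1,-1,\text{dead}\}$. The token is reset to blank at the start of each block. Rounds are numbered within the block.
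\begin{itemize}
\item In round $j\le L$, a live token dies with probability $1/2$. If it survives and is blank, it takes the value of the current action $A_j$ with probability $1/(L-j+1)$. The output is $+1$ and the cost is zero.
\item In round $L+k$, where $1\le k\le L$, a live token is kept with probability $1/2$. It is \emph{emitted} and dies with probability $2^{k-L-1}$, and otherwise it dies without being emitted. If it is emitted, the output $Y_k$ is $\theta$ times its value. In all other cases $Y_k$ is a fresh random sign with mean $z$. The cost is $(1+Y_k)/2$.
\end{itemize}
Whatever the actions are, action $j$ is emitted in round $L+k$ with probability
\[
2^{-L}\cdot L^{-1}\cdot2^{-(k-1)}\cdot2^{k-L-1}=p .
\]
These $L^2$ events are disjoint, and their total probability is $pL^2\le1/4$.

Finally, we relabel the eight states by an independent uniform permutation in every round. The observed labels are then independent uniform variables that carry no information. We count them, together with the earlier phases, as internal randomness of the learner.

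\paragraph{Experts.} Let $g=pL/2$ and $q^\theta(a)=e^{-\theta ga}/(2\cosh g)$. The mean of $q^\theta$ is $-\theta\delta$, where $\delta=\tanh g\in[g/2,g]$. The two policies of a phase play $q^+$ or $q^-$ in the first half of each block, and play uniformly in the second half. Assumption~\ref{ass:bdd} holds with $B=1$. In every round, one fixed value of the token is reached from every state with probability at least $1/2$. The law of the following action and state depends only on the token. So Assumption~\ref{ass:mix} holds with $\tau=2$.

\paragraph{Regret.} Let $S=A_1+\dots+A_L$ be the sum of the first-half actions in a block. Averaged over $z$, the expected cost of the block is $L/2+\theta g\,\E S$. An action distribution $q$ with mean $\mu$ satisfies
\[
\theta g\mu+\kl q{\text{uniform}}=\kl q{q^\theta}-\log\cosh g .
\]
Let $R_\theta$ be the average regret in the phase against the policy that plays $q^\theta$, given $\theta$. Let $\mu_t$ be the mean of the learner's action distribution. By Pinsker's inequality,
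\begin{equation}\label{eq:lbreg}
R_\theta\ge\frac12\sum_t\E_\theta(\mu_t+\theta\delta)^2,
\end{equation}
where $t$ runs over the $nL$ first-half rounds of the phase.

\paragraph{Information.} Let $P_z$ be the law of independent signs with mean $z$, and let $y_{-k}$ be $y$ without its $k$th coordinate. Given everything observed up to the middle of a block, $(Y_1,\dots,Y_L)$ has the law
\[
p_\theta(y)=\int\phi(z)\Bigl[(1-pL^2)P_z(y)+p\sum_{j,k}\frac{1+\theta A_jy_k}2\,P_z(y_{-k})\Bigr]dz ,
\]
whatever the second-half actions are. Note that $\sum_ky_kP_z(y_{-k})=2\partial_zP_z(y)$. Integrating by parts, as in the van Trees inequality \citep{GL95},
\[
p_+(y)-p_-(y)=-2pS\int\phi'(z)P_z(y)\,dz .
\]
Also $p_-(y)\ge\frac34\int\phi(z)P_z(y)\,dz$. By Cauchy--Schwarz,
\[
\kl{p_+}{p_-}\le\sum_y\frac{(p_+(y)-p_-(y))^2}{p_-(y)}\le\frac{16}3p^2S^2\int\frac{(\phi')^2}\phi\le53p^2S^2 .
\]

Splitting $S$ into a martingale and $\sum\mu_t$ gives $\E S^2\le2L+2L\sum\E\mu_t^2$, with sums over the first half of the block. Use $\mu_t^2\le2(\mu_t+\delta)^2+2\delta^2$, the bound $4L\delta^2\le1$, and \eqref{eq:lbreg}. The sum of $\E_+S^2$ over the phase is then at most $3nL+8LR_+$. By the chain rule, the relative entropy between the laws of the learner's observations under $\theta=+1$ and $\theta=-1$ is at most $53p^2(3nL+8LR_+)$.

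Suppose first that $R_+\le n/8$. Then this relative entropy is at most $0.212$, so the total variation distance is at most $1/2$. As $(\mu+\delta)^2+(\mu-\delta)^2\ge2\delta^2$ for every $\mu$, inequality \eqref{eq:lbreg} gives
\[
R_++R_-\ge\frac{nL\delta^2}2\ge\frac{np^2L^3}{32}\ge\frac{L^2}{64000}.
\]
If $R_+>n/8$, the final bound still holds, because $n/8\ge L16^L/16000$ and $R_-\ge0$. Averaging over the signs and summing over the phases gives regret at least $mL^2/128000$. This is of order $\log N\cdot\log^2(T/\log N)$.\qed

\section{Technical proofs}\label{app:tech}

\subsection{The proof of Lemma~\ref{lem:pdl}}
For $k<n$ we have $\E\psi^i_{k,n}=\E F^i_{k+1,n}(X_{k+1})-\E F^i_{k,n}(X_k)$. So $\sum_{k=1}^n\E\psi^i_{k,n}$ telescopes to $\E\ell_n(X_n,Q_n)-\E\ell^i_n(X^i_n)$. Summing over $n$ proves the identity. For $k<n$, the bound follows from \eqref{eq:hel}.

For $k=n$, let $q,q'\le e^BP$ be distributions with densities $f^2$ and $f'^2$ relative to a distribution $P$. On $[0,e^{B/2}]$, the derivative of $s^2\log s^2$ is at most $\max\{2,4Bs\}$ in absolute value. By Cauchy--Schwarz,
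\begin{equation}\label{eq:kllip}
|\kl qP-\kl{q'}P|\le P\bigl[|f-f'|\max\{2,4Bf,4Bf'\}\bigr]\le h(q,q')\sqrt{4+32B^2}\le6B\,h(q,q').
\end{equation}
The expected costs differ by at most $B\,h(q,q')$. Hence, whenever $q,q'\le e^BP_n(\cdot|x)$,
\begin{equation}\label{eq:losslip}
|\ell_n(x,q)-\ell_n(x,q')|\le\beta_0\,h(q,q').
\end{equation}
This proves the bound for $k=n$.\qed

\subsection{The proof of Lemma~\ref{lem:second}}
We use one published fact \citep{CKZ98}: a kernel with Dobrushin coefficient $\lambda$ multiplies every $f$-divergence, and in particular $h^2$, by at most $\lambda$.

Define functions on $\X$ by $f_n=\ell^i_n-\ell^{i'}_n$ and, for $k<t<n$, by
\[
f_t(x)=\bigl(Q^i_t(\cdot|x)-Q^{i'}_t(\cdot|x)\bigr)F^{i'}_{t+1,n}.
\]
Let $\delta_t(x)=h(Q^i_t(\cdot|x),Q^{i'}_t(\cdot|x))$. By \eqref{eq:hel} and \eqref{eq:losslip}, $|f_t|\le\beta_{n-t}\delta_t$. Telescoping gives
\[
F^i_{k+1,n}-F^{i'}_{k+1,n}=\sum_{t=k+1}^nQ^i_{k+1}\cdots Q^i_{t-1}f_t .
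\]
So the quantity to be bounded is $\sum_t(\nu_t-\nu^i_t)f_t$. Here $\nu^i_t$ is the law of $X_t$ when expert $i$ is followed from round $k$. The law $\nu_t$ is defined in the same way, except that round $k$ uses $Q_k$. Since $h^i_k\le\Delta_i$, the contraction property gives
\[
h(\nu_t,\nu^i_t)\le\min\{1,2\alpha^{(t-k)/2}\}\,\Delta_i .
\]

Write $\nu\otimes Q$ for the joint law of a state drawn from $\nu$ and its successor under the kernel $Q$. The path laws of experts $i$ and $i'$ are within Hellinger distance $\Delta_i+\Delta_{i'}$, and so are their marginals. Thus
\[
\sqrt{\nu^i_t\delta_t^2}=h(\nu^i_t\otimes Q^i_t,\nu^i_t\otimes Q^{i'}_t)\le h(\nu^i_t\otimes Q^i_t,\nu^{i'}_t\otimes Q^{i'}_t)+h(\nu^{i'}_t,\nu^i_t)\le2(\Delta_i+\Delta_{i'}).
\]
The third inequality in \eqref{eq:hel} now gives $\sqrt{\nu_t\delta_t^2}\le4(\Delta_i+\Delta_{i'})$. By the second,
\[
|(\nu_t-\nu^i_t)f_t|\le2\alpha^{(t-k)/2}\Delta_i\cdot8B\alpha^{n-t}\cdot6(\Delta_i+\Delta_{i'})\le96B\alpha^{j/2}\Delta_i(\Delta_i+\Delta_{i'}).
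\]
Summing over the $j$ values of $t$ proves the lemma.\qed

\subsection{The proof of Lemma~\ref{lem:ew}}
Let $Z_t=\ip{w_t}{e^{\eta g_t}}\in[e^{-\eta\Gamma},e^{\eta\Gamma}]$. The bounds on $w_{t+1}/w_t=e^{\eta g_t}/Z_t$ follow at once. From $w_{T+1}(i)\le1$ we get $\eta\sum_ng^i_n\le\log N+\sum_n\log Z_n$. As $e^x\le1+x+x^2$ for $|x|\le1$, we have $\log Z_n\le\eta\ip{w_n}{g_n}+\eta^2\|g_n\|_n^2$. This proves \eqref{eq:ew}. Finally,
\[
\Bigl\|\frac{w_{t+1}}{w_t}-1\Bigr\|_t=\frac{\|e^{\eta g_t}-Z_t\|_t}{Z_t}\le\frac{\|e^{\eta g_t}-1\|_t}{Z_t}\le e^{2\eta\Gamma}\eta\|g_t\|_t\le2\eta\|g_t\|_t ,
\]
and \eqref{eq:drift} follows by Cauchy--Schwarz.\qed

\subsection{The proof of Lemma~\ref{lem:floor}}
Fix $i$, $t$ and $x$. Write $Q=Q^i_t(\cdot|x)$, $P=P_t(\cdot|x)$ and $q=Q/P$. Let $E=\{q\ge1/2\}$, so that $Q(E)\ge1/2$, and let $\mu=P[(\kappa-q)_+]\le\kappa$. Define $\widetilde Q=\tilde qP$ by
\[
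\tilde q=\max\{q,\kappa\}\ \text{ outside }E,\qquad\tilde q=\Bigl(1-\frac\mu{Q(E)}\Bigr)q\ \text{ on }E .
\]
This moves mass $\mu$ from points where $\tilde q\ge1/4$ to points where $\tilde q=\kappa$. Clearly $\kappa\le\tilde q\le e^B$. In an MDP with actions, $q$ and $\tilde q$ depend only on the action, so the construction does not use $K_t$.

Let $V(y)=c_t(x,y)+\sum_{n>t}F^i_{t+1,n}(y)$, which has span at most $\sum_{j\ge0}\beta_j\le16B\tau$. By convexity of $s\log s$,
\[
\kl{\widetilde Q}P-\kl QP+(\widetilde Q-Q)V\le(\widetilde Q-Q)(\log\tilde q+V)\le\mu(\log\kappa+\log4+16B\tau)=0 .
\]
For a learner who follows the new expert, the left side is $\sum_{n\ge t}\psi^i_{t,n}$ when $X_t=x$. By Lemma~\ref{lem:pdl}, the new expert is at least as good as the old one.

Each kernel changes by at most $\kappa$ in total variation. So a product of $2\tau$ consecutive new kernels has Dobrushin coefficient at most $1/4+4\tau\kappa\le1/2$.\qed

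\subsection{The proof of Lemma~\ref{lem:est}}
Let $j=n-k$. Since $\rho_k\le G$ and $\E_k(1-\sqrt{\rho_k})^2=h_k^2$,
\begin{equation}\label{eq:zeta}
\E_k\zeta_{k,n}^2\le\E_k(1-\rho_k)^2\le4Gh_k^2,\qquad|\zeta_{k,n}|\le2b_j .
\end{equation}
Next, $\sqrt{\Lambda_{k,n}}-1=\sum_{t=k+1}^n(\sqrt{\rho_t}-1)\sqrt{\Lambda_{t,n}}$ and $\E_{t+1}\Lambda_{t,n}=1$. By Cauchy--Schwarz,
\begin{equation}\label{eq:hybrid}
\E_k\bigl(\sqrt{\Lambda_{k,n}}-1\bigr)^2\le j\sum_{t=k+1}^n\E_kh_t^2 .
\end{equation}

\emph{Bias.} Let $\xi=(1-\rho_k)-\clip_{b_j}(1-\rho_k)$. As $\E_k\rho_k=1$, we have $1-\rho_k-\zeta_{k,n}=\xi-\E_k\xi$. By \eqref{eq:is},
\[
\psi_{k,n}-\E_k\widehat\psi_{k,n}=\E_k\bigl[(\xi-\E_k\xi)\Lambda_{k,n}\widehat\ell_n\bigr]+\E_k\bigl[\zeta_{k,n}(\Lambda_{k,n}-\bar\Lambda)_+\widehat\ell_n\bigr].
\]
The conditional mean $\E_{k+1}[\Lambda_{k,n}\widehat\ell_n]$ equals $F^i_{k+1,n}(X_{k+1})$ if $j\ge1$, and $\widehat\ell_n$ if $j=0$. In both cases its span as a function of $X_{k+1}$ is at most $\beta_j$. Also $|\xi|\le(1-\rho_k)^2/(4b_j)$. By \eqref{eq:zeta}, the first term is at most $G\beta_jh_k^2/b_j$ in absolute value.

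Take $\bar\Lambda=G^{j_0}\ge4$ for an integer $j_0\ge1$. The second term vanishes for $j\le j_0$. For larger $j$, we use $(\Lambda-\bar\Lambda)_+\le4(\sqrt\Lambda-1)^2$ together with \eqref{eq:zeta} and \eqref{eq:hybrid}. This proves the bias bound with
\[
\gamma_j=\frac{\varepsilon\,\alpha^{j/2}}{32\tau^2}+16Bjb_j\,\mathbf 1\{j>j_0\}.
\]
Since $\sum_j(j+1)\alpha^{j/2}\le16\tau^2$, the first part contributes at most $\varepsilon/2$ to $\sum_j(j+1)\gamma_j$. The second part contributes $O(Bb_0\tau^3\alpha^{j_0/4})$. Both $b_0$ and $1/\varepsilon$ are $e^{O(B\tau^2)}$, so this is at most $\varepsilon/2$ for some $j_0=O(B\tau^3)$. Hence $\bar\Lambda=e^{O(B^2\tau^4)}$.

\emph{Range.} By \eqref{eq:zeta}, $|g_n|\le B+2\varepsilon+4B\bar\Lambda\sum_{j\ge0}b_j$. This does not depend on $L$.

\emph{Second moment.} Write $\|\cdot\|$ for the $L^2$ norm under $\E_{n_-}$, and let $W^2=\sum_{t=n_-}^n\E_{n_-}h_t^2$. By \eqref{eq:kllip}, $\|D_n+\varepsilon h_n^2\|\le7BW$. The rest of $g_n$ is $\widehat\ell_n\in[0,2B]$ times
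\[
\sum_{k=n_-}^n\zeta_{k,n}+\sum_{k=n_-}^n\zeta_{k,n}\bigl(\min\{\Lambda_{k,n},\bar\Lambda\}-1\bigr).
\]
The first sum consists of martingale differences, so its norm is at most $2\sqrt G\,W$ by \eqref{eq:zeta}. For the second, note that $|\min\{\Lambda,\bar\Lambda\}-1|\le2\sqrt{\bar\Lambda}\,|\sqrt\Lambda-1|$. By the triangle inequality and \eqref{eq:hybrid}, its norm is at most $4\sqrt{\bar\Lambda}\,W\sum_{j\ge0}b_j\sqrt j$. All of these coefficients are $e^{O(B^2\tau^4)}$, which gives the required $\Gamma$.\qed

\end{document}
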